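# Watermarking Through Hidden Reasoning: Nesting Depth and the Price of a Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that reasons in hidden tokens makes many of its random choices before any text is visible. The generic ways to put $L$ bits into those choices, trying many runs or replaying every candidate message, take about $2^L$ runs. We show that the cost depends on the order in which the text reveals the choices.

First, for every generator that can be rewound and resampled, we construct an exactly distortion-free watermark with a certified text-only decoder. Suppose that, with high probability, the choices are nested at most $r$ deep, where nesting means that later choices are revealed earlier, and that no step settles more than $b$ bits. At length $n$ and error level $\delta$, an $L$-bit message then needs only $(1+\gamma)L+O(\gamma^{-1}\log(n/\delta))$ bits of surprisal and $2^{rb}(n/\delta)^{O(r+1/\gamma)}$ expected runs. Both exponents must grow linearly with $r$ in the worst case.

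Second, for generators whose informative visible bits are fair coins settled at known steps, we determine the worst-case black-box payload at every budget, up to a factor of about $n^2$ in the budget and $O(\log(1/\delta))$ bits. Each bit has a price, given by a count of monotone subsequences. The lower bound also covers decoders that replay the generator. All results concern one generation, and recovery is proved for unedited text.

## 1 Introduction

CertMark (Batorski, Spurek and Swoboda, 2026) embeds a message by using it to seed an exact sampler. Its decoder replays the draws of each candidate and abstains unless the evidence certifies one of them. Decoding is fast because the message is split into chunks, and each visible token can be scored against one chunk.

Hidden reasoning removes this convenience. If a model drafts its answer privately and then copies it out, the answer may have high entropy although every visible token is nearly certain given the draft. Seeding the draft with the message still preserves the law of the text. But the draft depends on all chunks at once, and the decoder never sees it. The next-token law of the visible text alone is a sum over all drafts, which the sampler does not provide.

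We ask how much of this entropy can carry a payload with $T$ runs of the generator. To change a visible bit, one returns to the step that settled it and samples again. This also redraws every later step. Any *earlier* visible bit that was settled *later* must then be restored, and restoring it may require further repairs. The depth of this nesting, rather than the length of the draft, appears in the exponent.

Our contributions are:

i) A distortion-free, certified watermark for arbitrary generators with hidden steps, using only sampling and rewinding. For token-sized steps and bounded nesting depth, it approaches the surprisal of the text with polynomially many runs (Theorems 1 and 2).

ii) An explicit price $c(t)$ for each bit of a generator whose bits are fair coins settled at known steps. Any set of bits can be written for one run plus the sum of their prices, in expectation (Theorem 3).

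iii) A matching black-box lower bound for every pattern of such steps. With $T$ runs shared between encoder and decoder, the worst-case payload is at most $\sum_t T/(T+c(t))+O(1)$ (Theorem 4).

## 2 Related Work

**Watermarks with visible probabilities.** Kuditipudi et al. (2024), Christ, Gunn and Zamir (2024), Zamir (2024) and CertMark work with the next-token law of the visible text. So do the capacity results of Gilani et al. (2026) and Guo et al. (2026). The entropy-rate attribution theorem of Li et al. (2026) gives the decoder the exact sampling law. Our problem is the cost of doing without that law. The chunk-seeded race and the certificate below are CertMark's, applied to blocks.

**Black-box embedding.** Bahri and Wieting (2024) and Yossef, Patashnik and Zamir (2026) select among sampled continuations or complete outputs. Dedić et al. (2008) prove that $w$ bits per document need about $2^w$ samples. There the sender can sample given any visible history, and the receiver cannot query the source. Here conditional sampling is the difficulty, and the receiver may replay the generator. The distinction between entropy and efficiently usable entropy is central to Haitner et al. (2009) and Agrikola et al. (2020). We know of no earlier bound in terms of the order of revelation.

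**Sampling and search.** Our sampler combines conditional particle methods (Andrieu, Doucet and Holenstein, 2010), pilot runs (Lin, Chen and Liu, 2013) and nested samplers (Naesseth, Lindsten and Schön, 2015). Analysing it along one distinguished path follows Lyons, Pemantle and Peres (1995) and Andrieu, Lee and Vihola (2018). The truncation argument follows Chatterjee and Diaconis (2018). What we add is a recursion whose accuracy is controlled by nesting depth, without knowing which step settles which bit. The recursion behind Theorem 3 resembles backjumping (Gaschnig, 1979) and the incremental algorithm of Seidel (1991).

## 3 Method

| Symbol | Meaning |
|---|---|
| $Z$, $Y$ | path of steps, visible text |
| $h(v,w)$ | probability that $Y$ begins with $w$, given that $Z$ begins with $v$ |
| $m=(m_1,\dots,m_C)$ | message of $L=Ck$ bits, in $C\le n$ chunks |
| $r$, $b$ | bounds on nesting depth and on the information in one step |
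| $\sigma(t)$ | number of steps held fixed while bit $t$ is chosen |
| $d(t)$, $c(t)$ | deciding step and price of bit $t$ |

**Preliminaries.** Logarithms are binary. A *generator*, meaning a model together with a prompt, draws steps $Z_1,\dots,Z_n$ from a finite set with an arbitrary joint law $P$. It outputs a text $Y\in\{0,1\}^n$ that is a function of $Z$. The steps include all sampled tokens, hidden or visible. We pad both sequences to a common length $n\ge2$.

A *run* keeps a prefix of an earlier path, possibly empty, samples the remaining steps, and reads the text. Our encoders use no other access. The key is modelled as a random function. Fix $\delta\in(0,1/2]$.

A scheme is *distortion-free* if, for every message, its output over the key and coins has the law of $Y$. It is *certified at level $\delta$* if

$$\Pr[\mathrm{Dec}(Y')\notin\{m,\bot\}]\le\delta$$

whenever $Y'$ is produced from the output without the key and is no longer than it. Here $\bot$ means abstention.

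Fix an integer $K\ge6(n+1)^5/\delta$, integers $0\le r\le n$ and $b\ge0$, and a nondecreasing *schedule* $\sigma:\{1,\dots,n\}\to\{0,\dots,n\}$. Put

$$M=2^b,\qquad N=K^5,\qquad R=8K^4 .$$

### 3.1 Encoding and Model-Agnostic Decoding

We first build a random model of the visible text whose next-bit probabilities can be computed. We then watermark that model.

**Sweeps.** Let $v$ be a path prefix of length $s$ and $w$ a text prefix of length $t$. The procedure $\mathrm{Sweep}_j(v,w)$ returns a finite measure $\mu$ on paths extending $v$. Write $X$ for the mass of the paths whose text begins with $w$. Let $\mathrm{Probe}_j(v,w)$ be the mean of $X$ over $R$ independent sweeps, or $1$ if $w$ is empty.

$\mathrm{Sweep}_0$ makes one run from $v$ and gives the result weight $1$. For $j\ge1$, $\mathrm{Sweep}_j$ starts from the single particle $v$ with weight $1$. For $u=s+1,\dots,n$ it does the following.

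1. **Split.** Replace each particle by $M$ independently sampled one-step extensions, which share its weight equally. Call the resulting particles $v_i$ and their weights $W_i$.
2. **Probe.** For every $i$ and $0\le t'\le t$, compute $g_i(t')=\mathrm{Probe}_{j-1}(v_i,w_{\le t'})$ with fresh coins.
3. **Thin.** Keep particle $i$ independently with probability
$$q_i=\min\Bigl\{1,\;N\sum_{t'=0}^{t}\frac{W_i\,g_i(t')}{\sum_l W_l\,g_l(t')}\Bigr\},$$
where $0/0=0$. Divide the weight of each survivor by $q_i$.

The term $t'=0$ ensures $q_i>0$. The final weighted particles form $\mu$.

A sweep can be *pinned* to a path $z$ extending $v$. Mark the initial particle. At each split, set one uniformly chosen child of the marked particle to $z_{\le u}$ and pass the mark to it. Always keep the marked particle, still dividing its weight by its $q_i$. Probes are not pinned. A pinned $\mathrm{Sweep}_0$ returns $z$ with weight $1$. We write $\Pr_z$ for the law of the pinned sweep.

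**Lemma 1 (Pinning).** *Let $\omega$ be a record of all splits, probe values and survivals of a sweep, without the marks, and let $\mu_\omega$ be its output. Then*

$$P(z\mid v)\,\Pr\nolimits_z[\omega]=\Pr[\omega]\,\mu_\omega(z).\tag{1}$$

*In particular, $\mathbb E\mu=P(\cdot\mid v)$ and $\mathbb E\,\mathrm{Probe}_j(v,w)=h(v,w)$.*

**The proxy model.** Store the path of one run at the empty text prefix. At a prefix $w$ of length $t-1$ with stored path $z$, perform $R$ independent copies of $\mathrm{Sweep}_r(z_{\le\sigma(t)},w)$, with one uniformly chosen copy pinned to $z$. Average their measures, restrict to the paths whose text begins with $w$, and normalise. Call the result $\nu_w$ and put

$$\tilde p(a\mid w)=\nu_w\{Y_t=a\}.$$

For each bit $a$ of positive probability, store at $wa$ a path drawn from $\nu_w(\cdot\mid Y_t=a)$. Each prefix uses independent private coins. It is evaluated only when needed, and the result is cached.

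**Lemma 2 (Exactness of the proxy).** *Draw the proxy's coins, and then a text from $\tilde p$. The path stored at that text produces it and has law $P$.*

*Proof.* Both lemmas are proved in Appendix A.

**Encoder.** The key supplies independent rate-one exponentials $e(j,m',w')$, indexed by a chunk number, a chunk value and a text prefix. Let $w$ be the text so far. A *block* is an extension $w'$ of $w$, stopped as soon as $\tilde p(w'\mid w)\le2^{-k}K^{-2}$ or $|w'|=n$. It is *full* if the inequality holds. For $j=1,\dots,C$, while the text is unfinished, replace $w$ by the block minimising

$$e(j,m_j,w')/\tilde p(w'\mid w).$$

Sample any remaining text from $\tilde p$.

**Model-agnostic decoder.** A value $m'$ *passes* for chunk $j$ if $e(j,m',w')\le2^{-k}/K$ for some nonempty prefix $w'$ of the text. If exactly one value passes for every chunk, return those values. Otherwise abstain.

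### 3.2 Certification and Theoretical Analysis

**Theorem 1 (Exactness, certificate and cost).** *For every generator, the scheme is distortion-free and certified at level $\delta$. The encoder makes at most $2^{k+rb}K^{10r+7}$ runs in expectation. The decoder makes no runs and at most $n^22^k$ key lookups.*

Only recovery depends on the generator. Fix a path $z$ with text $y$, and abbreviate $h(s,t)=h(z_{\le s},y_{\le t})$. For a step interval $I=(s,s']$ and a text interval $J=(t,t']$, define

$$\iota(I\times J)=\log\frac{h(s',t')/h(s',t)}{h(s,t')/h(s,t)}.$$

This is the pointwise information that the steps in $I$ give about the bits in $J$. Its mean is the mutual information between $Z_I$ and $Y_J$ given $(Z_{\le s},Y_{\le t})$.

A *nest* is a sequence of rectangles $I_1\times J_1,\dots,I_j\times J_j$, each with $\iota>\log K$, such that

$$I_1<I_2<\dots<I_j\qquad\text{and}\qquad J_1>J_2>\dots>J_j .$$

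Here $I<I'$ means that every element of $I$ precedes every element of $I'$. The *corner* $(s,t)$ is the region $(s,n]\times(0,t]$. It is *$(r,b)$-simple* along $z$ if both of the following hold:

- It contains no nest of $r+1$ rectangles.
- $h(u,t')\le2^b\,h(u-1,t')$ for all $u>s$ and $t'\le t$.

**Theorem 2 (Payload).** *For $Z\sim P$, let $\beta$ be the expected number of positions $t$ whose corner $(\sigma(t),t-1)$ is not $(r,b)$-simple, and let*

$$S_\sigma=-\sum_{t=1}^n\log P\bigl(Y_t\mid Y_{<t},Z_{\le\sigma(t)}\bigr).$$

*For every message, the decoder recovers it from the unedited output with probability at least*

$$\Pr[S_\sigma\ge L+3C\log K+1]-4\beta-2\delta .$$

*Proof.* Theorems 1 and 2 are proved in Appendices B and C.

With $\sigma\equiv0$, $S_\sigma$ is the whole surprisal of the text. A larger schedule gives up some early steps in exchange for smaller corners.

**Corollary 1 (Bounded nesting).** *Let the steps be tokens from a vocabulary $V$, and take $K=\lceil6(n+1)^5/\delta\rceil$. Suppose that, with probability at least $1-\delta/n$, there is no nest of $r+1$ rectangles. Let $\gamma\in(0,1]$, and let $L$ be a multiple of $k=\lceil3\gamma^{-1}\log K\rceil$. Then $(n|V|/\delta)^{O(r+1/\gamma)}$ expected runs give recovery probability at least*

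$$\Pr[-\log P(Y)\ge(1+\gamma)L+1]-10\delta .$$

*Proof.* Take $\sigma\equiv0$ and $b=\lceil\log(n^2|V|/\delta)\rceil$. Except with probability $\delta/n$, every step has conditional probability at least $2^{-b}$. Since $h(u-1,t')\ge P(z_u\mid z_{<u})\,h(u,t')$, we get $\beta\le2\delta$. ∎

### 3.3 Model-Aware Decoders and the Price of a Bit

We now determine the payload for a class in which the order of revelation is explicit. A generator has *decision map* $d:\{1,\dots,n\}\to\{1,\dots,n\}$ if, for every $t$,

- $Y_t$ is a function of $(Z_{\le d(t)},Y_{<t})$, and
- $Y_t$ is a fair coin given $(Z_{<d(t)},Y_{<t})$.

The text may continue after $Y$ with a *trailer* determined by $Y$. The trailer stands for content that adds no entropy but that only the generator knows how to write.

Write $t'\prec t$ if $t'<t$ and $d(t')\ge d(t)$, so that bit $t'$ is shown earlier but settled no earlier. This relation is transitive. Define the *price*

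$$c(t)=1+\sum_{t'\prec t}c(t').\tag{2}$$

It is the number of nonincreasing subsequences of $d$ that end at position $t$.

**Theorem 3 (Paying the price).** *Fix $d$ and a set $A$ of at least $\lceil\log(1/\delta)\rceil$ positions. One scheme carries $|A|-\lceil\log(1/\delta)\rceil$ bits on every generator with decision map $d$. On these generators it is distortion-free, is certified at level $\delta$, and always recovers the message from unedited text. The decoder makes no runs. The encoder makes $1+\sum_{t\in A}c(t)$ runs in expectation.*

For the converse we allow much more. Both parties may know $d$, compute without limit, and evaluate the generator on any paths they choose, at one run per path. The key and coins are independent of the generator, so preprocessing counts towards the runs. We require only that the output be a text the generator can produce.

**Theorem 4 (Lower bound with replay).** *For every $d$ and integer $T\ge1$, there is a distribution on generators with decision map $d$, with steps and trailer of $O(n+\log T)$ bits each, that has the following property. For every scheme and a uniform $L$-bit message, the probability that the output is in the generator's support, is decoded correctly, and costs the two parties at most $T$ runs in total is at most*

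$$e\cdot2^{\Phi(T)-L}+2^{-n},\qquad\text{where}\quad\Phi(T)=\sum_{t=1}^n\frac{T}{T+c(t)}.$$

*Proof.* Theorems 3 and 4 are proved in Appendices D and E.

**Corollary 2 (Payload at every budget).** *Let $L^*(T)=|\{t:c(t)\le T\}|$. On the generators with decision map $d$, at most $1+nT$ expected encoder runs suffice for $L^*(T)-\lceil\log(1/\delta)\rceil$ certified bits. Conversely, if a scheme succeeds in the sense of Theorem 4 with probability at least $1/2$ on all these generators, then $L\le L^*(nT)+5$.*

*Proof.* Take $A=\{t:c(t)\le T\}$. For the converse, $e\,2^{\Phi(T)-L}\ge1/4$ and $\Phi(T)\le L^*(nT)+1$. ∎

In this class, giving the decoder the prompt and the model saves at most a factor of about $n^2$ in the worst-case total number of runs, up to $O(\log(1/\delta))$ payload bits.

## 4 Examples

**Several passes, each in order.** The information of a rectangle is the sum of the information of its cells. Suppose the cells with nonzero information lie on $r$ nondecreasing chains. This models an outline, a draft and a rewrite that each influence the text from left to right. Choosing a nonzero cell in each rectangle of a nest gives cells on different chains, so no nest has more than $r$ rectangles. Corollary 1 gives polynomial cost for fixed $r$, however much entropy the hidden passes hold.

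In the remaining examples there is a decision map. Then $h(s,t)=2^{-|\{t'\le t:\,d(t')>s\}|}$, and $\iota(I\times J)$ counts the $t\in J$ with $d(t)\in I$.

**Reverse order.** If $d$ is nonincreasing, then $c(t)=2^{t-1}$ and $\Phi(T)\le\log T+3$. Exhaustive search is therefore optimal up to a constant factor, and no meet-in-the-middle strategy between encoder and decoder helps. Taking $r$ steps that settle $b$ bits each makes every corner $(r,b)$-simple. A payload of $(1-\gamma)rb$ bits then needs $2^{(1-\gamma)rb-O(1)}$ runs, which accounts for the factor $2^{rb}$ in Theorem 1.

**Reversed sections.** Let $r$ passes each settle $\ell=n/r$ bits in strictly increasing order, and let the text show the last pass first. Every corner is $(r,1)$-simple, and the bits of the $j$-th section have price $(\ell+1)^{j-1}$. If $T\le(\ell+1)^{\lfloor r/2\rfloor}$, then $\Phi(T)\le3n/4$. So for $2\le r\le\sqrt n$, approaching the entropy takes $n^{\Omega(r)}$ runs.

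**Random order.** Let $d$ be a uniform permutation. Writing all bits costs the number of its decreasing subsequences. The mean of this number is $\sum_j\binom nj/j!\le e^{2\sqrt n}$ (see Lifschitz and Pittel, 1981).

Conversely, group the positions by the length $j$ of the longest decreasing subsequence ending there. Each group is increasing, so with high probability every group has at most $3\sqrt n$ members. Prices in group $j$ are at least $2^{j-1}$, so $\Phi(T)\le3\sqrt n(\log T+3)$. A constant fraction of the entropy thus costs $2^{\Theta(\sqrt n)}$ runs.

## 5 Conclusion

Entropy created in hidden token-by-token reasoning can carry a distortion-free, certified payload at polynomial cost when its nesting depth is bounded. For generators with a decision map, recursion (2) gives the worst-case cost bit by bit.

The exponents in Theorem 1 are too large for practice, and we do not claim that this bound is tight for each generator. The lower bound is a black-box one. After edits the certificate remains valid, but the decoder may abstain.

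## A Proofs of Lemmas 1 and 2

**Lemma 1.** The case $j=0$ is immediate. For $j\ge1$, fix a record and a surviving final particle with path $z$. Let $q^{(u)}$ be the survival probabilities along its ancestry. Its weight is $\prod_u(Mq^{(u)})^{-1}$.

Compare the ordinary probability of the record with the pinned probability of the record with this ancestry marked. At level $u$, the former has the factor $P(z_u\mid z_{<u})\,q^{(u)}$ where the latter has $1/M$. All other factors agree. So the ordinary probability times the weight equals $P(z\mid v)$ times the pinned probability.

Summing over the final particles with path $z$ gives (1). Summing (1) over records gives $\mathbb E\mu(z)=P(z\mid v)$. ∎

**Lemma 2.** Averaging (1) over the choice of the pinned copy shows that (1) also holds for the record of all $R$ sweeps and their average measure $\bar\mu$.

Suppose the path $z$ stored after $t-1$ bits has law $P$ and its text begins with the current prefix $w$. This is true for $t=1$. Condition on $v=z_{\le\sigma(t)}$ and $w$. The joint law of the record and $z$ is

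$$\Pr[\omega]\;\bar\mu_\omega(z)\,\mathbf 1\{Y(z)\text{ begins with }w\}/h(v,w).\tag{3}$$

Hence, given the record, $z$ has law $\nu_w$. Drawing the next bit from $\tilde p$ and then its stored path is another draw from $\nu_w$. The new stored path therefore has law $P$, and its text begins with the new prefix. Induction completes the proof. ∎

## B Proof of Theorem 1

**Distortion-freeness.** Fix the proxy's coins. The blocks extending $w$ are prefix-free and have total conditional probability one. The exponentials used for chunk $j$ have not been used before. By the exponential race, block $w'$ wins with probability $\tilde p(w'\mid w)$, and the winning ratio is a rate-one exponential. So the text has law $\tilde p$, and Lemma 2 applies.

**Certificate.** The encoder never reads $e(j,m',\cdot)$ for $m'\ne m_j$. These entries are thus independent of the text given to the decoder. The decoder reads at most $n^22^k$ of them, so some wrong value passes with probability at most $n^2/K\le\delta$.

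**Cost.** Let $\Gamma_j$ be the supremum of the expected number of runs of a level-$j$ sweep, pinned or not. Count each sampled child as a run. After thinning, the expected number of particles is at most $N(n+1)+1$. Thus $\Gamma_0\le1$, and $\Gamma_j\le(2^bK^{10})^j$ follows by induction from

$$\Gamma_j\le nM\bigl(N(n+1)+1\bigr)(1+nR\,\Gamma_{j-1})$$

and $K\ge9n^2(n+2)$.

Listing the blocks for one chunk evaluates at most $2^kK^2$ prefixes of each length. In all, at most $2n^22^kK^2$ prefixes are evaluated. Each takes $R$ sweeps with fresh coins. Including the initial run, the expected total is at most $2^kK^7(2^bK^{10})^r$. ∎

## C Proof of Theorem 2

Call a path $z$ with text $y$ *$j$-tame at $(s,t)$* if the pinned $\mathrm{Sweep}_j(z_{\le s},y_{\le t})$ satisfies

$$\Pr\nolimits_z[X>K^2h(s,t)]\le3n/K .$$

Note that $3n/K\le1/2$.

**Step 1: typical paths.** Call $z$ *typical* if the following hold.

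- (T1) Every rectangle has $\iota\ge-\log K$.
- (T2) $h(s,t)/h(s,t-1)\ge1/K$ for all $s$ and all $t\ge1$.
- (T3) Whenever $j\le r$ and $z$ is $j$-tame at $(s,t)$, the paths that are $j$-tame there have conditional probability at least $1/K$ given $(z_{\le s},y_{\le t})$.

Each instance fails with probability at most $1/K$. For (T1), $2^{-\iota}$ is a likelihood ratio with mean at most one. For (T2), at most one value of a bit has probability below $1/K$. For (T3), condition on $(Z_{\le s},Y_{\le t})$. There are fewer than $(n+1)^4$ instances, so

$$\Pr[Z\text{ is not typical}]\le(n+1)^4/K.\tag{4}$$

**Step 2: probes are rarely too small.** Let $z$ be typical and $j$-tame at $(s,t)$, and put $h=h(s,t)$. We claim that

$$\Pr\bigl[\mathrm{Probe}_j(z_{\le s},y_{\le t})<h/(4K)\bigr]\le1/K.\tag{5}$$

This is trivial for $t=0$. Otherwise, for an ordinary sweep, put $X'=X\mathbf 1\{X\le K^2h\}$. By (1) and (T3),

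$$\mathbb EX'=h\sum_{z'}P(z'\mid z_{\le s},y_{\le t})\Pr\nolimits_{z'}[X\le K^2h]\ge\frac h{2K}.$$

Also $\operatorname{Var}X'\le K^2h\,\mathbb EX'$. By Chebyshev's inequality, the mean of $R$ copies falls below $\mathbb EX'/2$ with probability at most $8K^3/R=1/K$. This proves (5).

**Step 3: simple corners are tame.** We show by induction on $j\le r$ that a typical $z$ is $j$-tame at every $(j,b)$-simple corner $(s,t)$.

For $j=0$, the whole corner has information $-\log h(s,t)\le\log K$. Thus $X=1\le K^2h(s,t)$.

Let $j\ge1$. For $u\ge s$ define

$$\rho_u(t')=\frac{h(u,t')}{h(s,t')},\qquad a_u=\frac1{\max_{t'\le t}\rho_u(t')}.$$

Let $W^*_u$ be the marked weight after level $u$. Let $\mathcal E_u$ be the event that $W^*_{u'}\le a_{u'}$ for all $s\le u'\le u$. The event $\mathcal E_s$ always holds. We will show that $\Pr_z[\mathcal E_{u-1}\setminus\mathcal E_u]\le2/K$ for each $u>s$.

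*The unmarked mass.* For $t'\le t$, let $U_u(t')$ be the sum of weight times $h(v_i,y_{\le t'})$ over the unmarked particles after level $u$. Their splitting and thinning are unbiased, and the marked particle adds $M-1$ ordinary children. So, given the past, the expectation of $U_u(t')$ is

$$U_{u-1}(t')+(1-1/M)\,W^*_{u-1}\,h(u-1,t').$$

Probes are unbiased too. Hence the sum $G_u(t')=\sum_{i\text{ unmarked}}W_ig_i(t')$, formed before thinning at level $u$, has the same conditional expectation. On $\mathcal E_{u-1}$ the second term above is at most $h(s,t')$. The events $\mathcal E_u$ decrease and $U_s=0$, so

$$\mathbb E_z\bigl[G_u(t')\mathbf 1_{\mathcal E_{u-1}}\bigr]=\mathbb E_z\bigl[U_u(t')\mathbf 1_{\mathcal E_{u-1}}\bigr]\le n\,h(s,t').\tag{6}$$

*A prefix that can be probed.* Let $\tau\le t$ be maximal such that the corner $(u,\tau)$ contains no nest of $j$ rectangles. This corner is $(j-1,b)$-simple. By induction and (5), the marked particle's probe satisfies $g_*(\tau)\ge h(u,\tau)/(4K)$, except with probability $1/K$.

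We next show that

$$\rho_u(t')\le K^2\rho_u(\tau)\qquad\text{for all }t'\le t.\tag{7}$$

For $t'\le\tau$, (T1) gives $\rho_u(t')\le K\rho_u(\tau)$. If $\tau<t$, (T2) gives $\rho_u(\tau+1)\le K\rho_u(\tau)$.

Now let $t'>\tau+1$. The corner $(u,\tau+1)$ contains a nest of $j$ rectangles. If $(s,u]\times(\tau+1,t']$ had information above $\log K$, it would extend that nest to $j+1$ rectangles inside the corner $(s,t)$. So $\rho_u(t')\le K\rho_u(\tau+1)$, and (7) follows.

*The marked weight.* The second condition of simplicity gives $a_u\ge a_{u-1}/M$. On $\mathcal E_{u-1}$, the marked weight $W$ after splitting is therefore at most $a_u$. If its survival probability is one, we are done. Otherwise, keeping only the term $t'=\tau$ in that probability gives

$$W^*_u\le\frac WN+\frac{G_u(\tau)}{N\,g_*(\tau)}.$$

By (6) and Markov's inequality, $G_u(\tau)\le nK\,h(s,\tau)$ on $\mathcal E_{u-1}$, outside an event of probability $1/K$. When this and the probe bound hold, (7) gives

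$$W^*_u\le\frac{a_u}N+\frac{4nK^2}{N\rho_u(\tau)}\le\frac{1+4nK^4}{K^5}\,a_u\le a_u .$$

Thus $\Pr_z[\mathcal E_n]\ge1-2n/K$.

Finally, $X=W^*_n+U_n(t)$, and $a_n\le h(s,t)$ because $h(n,t)=1$. Applying (6) once more, $X\le(1+nK)h(s,t)\le K^2h(s,t)$ except with total probability $(2n+1)/K\le3n/K$. This completes the induction.

**Step 4: accuracy of the proxy.** By Appendix B, the text and the proxy's coins have the joint law in Lemma 2, so we work in that process. At position $t$, put

$$v=z_{\le\sigma(t)},\qquad w=y_{<t},\qquad h=h(v,w),\qquad p_t(a)=h(v,wa)/h,$$

and let $\Delta_t=|\tilde p(1\mid w)-p_t(1)|$.

For an ordinary sweep, let $X^1$ be the mass on texts beginning with $w1$, and put $D=X^1-p_t(1)X$. Then $\mathbb ED=0$ and $|D|\le X$. Write bars for means over $R$ ordinary sweeps. By (3), the actual record has the ordinary law weighted by $\bar X/h$. Therefore

$$\mathbb E[\Delta_t\mid v,w]=\mathbb E|\bar D|/h .$$

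Split $D$ according to whether $X\le K^2h$, and centre both parts. The first part has second moment at most $K^2h^2$. Using (1) for the second part,

$$\frac{\mathbb E|\bar D|}h\le\frac K{\sqrt R}+\frac2h\,\mathbb E\bigl[X\mathbf 1\{X>K^2h\}\bigr]\le\frac1K+2\sum_zP(z\mid v,w)\Pr\nolimits_z[X>K^2h].$$

Average over $(v,w)$ and sum over $t$. Step 3 and (4) give

$$\sum_t\mathbb E\Delta_t\le2\beta+\frac{n\bigl(1+2(n+1)^4+6n\bigr)}K\le2\beta+\frac\delta2 .$$

**Step 5: surprisal under the proxy.** Put $x_t=\bigl(1-p_t(Y_t)/\tilde p(Y_t\mid Y_{<t})\bigr)_+$. Then $\mathbb Ex_t=\mathbb E\Delta_t$, and

$$\frac{\prod_tp_t(Y_t)}{\tilde p(Y)}\ge\prod_t(1-x_t)\ge1-\sum_tx_t .$$

Since $\sigma$ is nondecreasing, the first $\sigma(t)$ steps never change from position $t$ onwards. Hence $\prod_tp_t(Y_t)=2^{-S_\sigma}$, evaluated at the final stored path, which has law $P$. By Markov's inequality,

$$-\log\tilde p(Y)\ge S_\sigma-1\tag{8}$$

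except with probability $4\beta+\delta$.

**Step 6: decoding.** Except with probability $n/K$, every emitted bit has proxy probability at least $1/K$. Each block then has conditional probability greater than $2^{-k}K^{-3}$.

If the encoder produced fewer than $C$ full blocks, the text would consist of at most $C$ blocks. This would give $-\log\tilde p(Y)<L+3C\log K$. So (8) and $S_\sigma\ge L+3C\log K+1$ ensure $C$ full blocks.

A full winning block makes $m_j$ pass unless its winning ratio exceeds $K$, which has probability $e^{-K}$. A wrong value passes with probability at most $n^2/K$. Since $n/K+ne^{-K}+n^2/K\le\delta$, the theorem follows. ∎

## D Proof of Theorem 3

**An exact conditional sampler.** Suppose $h(v,w)>0$, with $|v|=s$ and $|w|=t$. Define $\mathrm{Solve}(v,w)$ as follows. If $t=0$, make one run from $v$. Otherwise set $z\leftarrow\mathrm{Solve}(v,w_{<t})$, and while $Y_t(z)\ne w_t$, set

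$$z\leftarrow\mathrm{Solve}(z_{<d(t)},w_{<t}).$$

We claim that the result has law $P(\cdot\mid v,w)$, and that the expected number of runs is

$$1+\sum_{t'\le t:\ d(t')>s}c(t').$$

Use induction on $t$. If $d(t)\le s$, then $(v,w_{<t})$ determines $Y_t$. Its value is $w_t$ because $h(v,w)>0$, so the loop is never entered.

If $d(t)>s$, the loop keeps $z_{<d(t)}$ fixed and performs rejection sampling with success probability $1/2$. This probability does not depend on $z_{<d(t)}$, so conditioning on $Y_t=w_t$ does not change the law of that prefix. The output therefore has the claimed law.

The $i$-th retry occurs with probability $2^{-i}$. Given that it occurs, its expected cost is $1+\sum_{t'\prec t}c(t')=c(t)$. The loop thus adds $c(t)$ expected runs, which proves the claim.

**The scheme.** The key supplies a uniform pad and an independent random function $\mathrm{tag}$ with values of $\lceil\log(1/\delta)\rceil$ bits. Let $(x_t)_{t\in A}$ be $(m,\mathrm{tag}(m))$ plus the pad, modulo two.

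The encoder starts with one run $z$. For $t\in A$ in increasing order, it repeats $z\leftarrow\mathrm{Solve}(z_{<d(t)},Y_{<t}(z))$ while $Y_t(z)\ne x_t$. This stage preserves earlier bits and costs $c(t)$ in expectation. Its result has law

$$P(\cdot\mid z_{<d(t)},\,Y_{<t},\,Y_t=x_t).$$

The bit $x_t$ is a fresh fair coin, so averaging over it shows that the stage preserves $P$. The scheme is therefore distortion-free.

The decoder reads the positions in $A$, removes the pad, and returns the message if its tag is correct. Otherwise it abstains. On unedited text it returns $m$. For $m'\ne m$, $\mathrm{tag}(m')$ is independent of the pad and the received text. A wrong message is thus accepted with probability at most $\delta$. ∎

## E Proof of Theorem 4

**Step 1: the generators.** Let $\lambda=2n+\lceil\log(2nT^2)\rceil$. The steps are independent and uniform on $\Sigma=\{0,1\}^\lambda$. For each path prefix $v$ of length $u-1$, define sets $\Sigma(v,w)$ recursively, starting from $\Sigma$ at the empty word. For $|w|=t-1$:

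- If $d(t)=u$, let $\Sigma(v,w0)$ and $\Sigma(v,w1)$ be a fresh uniformly random bisection of $\Sigma(v,w)$.
- Otherwise, let both equal $\Sigma(v,w)$.

Let $Y_t$ be the bit $a$ for which $Z_{d(t)}\in\Sigma(Z_{<d(t)},Y_{<t}a)$. The trailer is $\chi(Y)$, where $\chi$ is an independent random function into $\{0,1\}^\lambda$.

The text begins with $w$ exactly when $Z_u\in\Sigma(Z_{<u},w)$ for every $u$. Put $t=|w|$. The conditions with $u<d(t)$ do not involve $w_t$. Given $Z_{<d(t)}$, the others have probability $2^{-|\{t'\le t:\,d(t')\ge d(t)\}|}$. Hence $Y_t$ is fair given $(Z_{<d(t)},Y_{<t})$, and every generator in the family has decision map $d$.

**Step 2: independent bits.** Reveal the bisections as runs require them. Each bisected set has a known size of at least $2^{\lambda-n+1}$. During the first $T$ runs, fewer than $T$ of its elements have been classified before any new one. So each newly revealed bit has conditional bias at most $T2^{n-\lambda}$.

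At a total variation cost of $nT^22^{n-\lambda}\le2^{-n-1}$, we may therefore use the rule

$$Y_t=F(Z_{\le d(t)},Y_{<t}),$$

where the values of $F$ are independent fair bits. We keep the requirement that the output have the form $(y,\chi(y))$. If no run of the encoder produced $y$, the trailer is correct with probability $2^{-\lambda}\le2^{-n-1}$. It remains to bound the probability of succeeding with a text that the encoder has seen in a run.

**Step 3: a scheme gives an inverter.** Fix the key, the coins and $\chi$. Given a target $y$, decode $(y,\chi(y))$ and then encode the decoded message, stopping after $T$ runs in total. If some message succeeds with text $y$, this procedure makes a run that produces $y$. For each $F$, distinct successful messages have distinct texts. The success probability is therefore at most

$$2^{n-L}\max_y\Pr\nolimits_F[\text{the procedure produces }y\text{ within }T\text{ runs}].\tag{9}$$

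We bound the last probability for any procedure and any fixed $y$.

**Step 4: each failure requires earlier successes.** A *test at position $t$* is a pair $(v,t)$ with $|v|=d(t)$. It *passes* if $F(v,y_{<t})=y_t$. A run on $z$ meets the tests $(z_{\le d(1)},1),(z_{\le d(2)},2),\dots$, up to and including the first failure. After that its text has left $y$, so it reveals nothing about other tests.

We may thus generate outcomes from independent sequences $B_1,\dots,B_n$ of fair coins, giving each newly met test at position $t$ the next coin of $B_t$.

Stop at the first run that produces $y$. Let $\pi_t$ and $f_t$ count the distinct passed and failed tests met at position $t$. Each run meets at most one failed test, so the number of runs exceeds $\sum_tf_t$. We claim that

$$\pi_t\ge1+\sum_{t':\ t\prec t'}f_{t'}.\tag{10}$$

For each failed test at a position $t'$ with $t\prec t'$, choose a run that met it. Add the successful run. All these runs pass a test at position $t$. It suffices to show that those tests are distinct.

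Suppose two of the runs share their first $d(t)$ steps. Then they face the same test at every $t'$ with $t\prec t'$, because $d(t')\le d(t)$. If they fail at the same position, they were chosen for the same failed test, contrary to the construction. Otherwise one passes the test at which the other fails, which is impossible. This proves (10).

**Step 5: a generating function.** For $t=n,\dots,1$, let $f^*_t$ be the number of failures in $B_t$ before its $\bigl(1+\sum_{t':\,t\prec t'}f^*_{t'}\bigr)$-th pass. Downward induction using (10) gives $f_t\ge f^*_t$. Success within $T$ runs therefore implies $\sum_tf^*_t\le T$.

Put $x=T/(T+1)$ and define

$$\phi_t=x\prod_{t'\prec t}\psi_{t'},\qquad\psi_t=\frac1{2-\phi_t}.$$

The number of failures before one pass has generating function $\phi\mapsto1/(2-\phi)$. Hence

$$\mathbb E\bigl[\phi_t^{f^*_t}\mid B_{t+1},\dots,B_n\bigr]=\psi_t\prod_{t':\ t\prec t'}\psi_t^{f^*_{t'}}.$$

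Integrating out $B_1,\dots,B_n$ in this order gives $\mathbb E\,x^{\sum_tf^*_t}=\prod_t\psi_t$. Since $x^{-T}\le e$, Markov's inequality gives

$$\Pr\Bigl[\sum_tf^*_t\le T\Bigr]\le e\prod_t\psi_t.\tag{11}$$

**Step 6: comparison with the prices.** We prove $\phi_t\le T/(T+c(t))$ by induction on $t$. List the positions $t'\prec t$ as $t_1<\dots<t_l$, and put

$$A_i=T+1+c(t_1)+\dots+c(t_i).$$

By transitivity, $T+c(t_i)\le A_{i-1}$. The induction hypothesis gives

$$2-\phi_{t_i}\ge1+\frac{c(t_i)}{T+c(t_i)}\ge\frac{A_i}{A_{i-1}}.$$

Multiplying these inequalities, $1/\phi_t\ge(A_0/T)(A_l/A_0)=(T+c(t))/T$, as required.

By convexity, $2^{-\phi}\le1-\phi/2$ on $[0,1]$, so $2\psi_t\le2^{\phi_t}$. Substituting (11) into (9) bounds the remaining success probability by

$$e\,2^{-L}\prod_t2\psi_t\le e\,2^{\Phi(T)-L}.$$

Adding the two errors from Step 2 completes the proof. ∎
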